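# An Exchange Proof of the Optimal Lung Transplant Allocation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donated lungs are scarce, and Zou, Lederer and Rabinowitz (2020) bounded the life gain from fair allocation by solving a penalized optimization problem over transplantation rates. Their main theorem, derived from Hamilton-Jacobi-Bellman equations, says that the optimal rate transplants exactly those patients whose benefit ratio exceeds the penalty. Here the theorem is proved by comparing an optimal rate with two modifications of itself, one that advances transplants and one that postpones them. No value function, dynamic programming principle or theory of optimal stopping is used. The proof covers finitely many health states, integrable transition rates and any bounded Borel life gain for which an optimal rate exists. The ratio $0/0$ is read as $+\infty$, and ties between maximizers are resolved in favor of fewer, and then earlier, transplants. Examples show that the statement needs such conventions. If the gain is upper semicontinuous, the optimal rate exists, is unique, and is determined by an explicit allocable set that expands as the penalty decreases.

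## 1. Introduction

### 1.1. The Optimal Transplantation Rate

A lung given to one candidate is withheld from the others, so the benefit of a transplant must be weighed against the scarcity of organs. A candidate who is passed over may also be transplanted later. Zou, Lederer and Rabinowitz (2020), cited below as ZLR, combined these considerations in the ratio
$$\varphi=\frac{\mu-\eta}{1-\gamma}.$$
Here $\mu$ is the expected life gain from an immediate transplant. For a candidate left on the list, $\eta$ is the expected gain and $\gamma$ is the probability of a later transplant.

Their Theorem 3.3 states that, when each organ carries a penalty $c$, the optimal rate transplants a candidate exactly when $\varphi>c$. Their priority ranking rests on this result. Its proof introduces a value function of the occupancy vector and splits the rate into absolutely continuous and singular parts. It then derives a Hamilton-Jacobi-Bellman equation for each part and ends with a verification argument.

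### 1.2. Previous Studies on Optimal Stopping

The penalized problem is an optimal stopping problem written as a linear program. Such programs were studied by Cho and Stockbridge (2002) and Bouveret, Dumitrescu and Tankov (2020). The constraint is the ordering of potentials by which Rost (1971) described stopping distributions. A second route to the theorem is therefore to represent rates by randomized stopping times and apply the theory of the Snell envelope (Peskir and Shiryaev (2006)). That route also passes through a value function. Ratios of reward to resource use go back to Gittins (1979). Their use in solving a whole family of stopping problems is surveyed by Bank and Föllmer (2003).

The closest precedent for the present method is the work of Beiglböck, Cox and Huesmann (2017) and Beiglböck, Eder, Elgert and Schmock (2018) on constrained stopping of Brownian motion. They obtain an optimizer by compactness and find its form by exchanging stopped and continuing paths, with secondary objectives used to resolve ties. These ideas are borrowed here, although none of their theorems is needed. The uniqueness step in Section 4 parallels the fact that a barrier determines the stopped density (Ghoussoub, Kim and Palmer (2019)). ZLR themselves motivate $\varphi$ by a heuristic reallocation of organs, and the proof below can be viewed as an exact version of that heuristic.

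### 1.3. Overview of Model and Results

The optimization problem is that of ZLR, with integrable transition rates and a bounded Borel gain. None of their results is used in the proofs.

Their statement leaves three points open. It refers to the maximizer, which need not exist or be unique. Its ratio can equal $0/0$. Its product integrals involve a hazard that need not be a finite measure. We assume that an optimal rate exists, with a rule for ties that has no effect when the maximizer is unique, and we read $0/0$ as $+\infty$. We allow any reading of the product integrals with two natural properties, and show that one always exists.

The theorem then follows, with its strict inequality, from two observations. Patients left waiting where $\varphi>c$ could be transplanted at once. Patients transplanted where $\varphi\le c$ could be returned to the list. Either change would preserve feasibility and improve the rate.

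Section 2 describes the model, and Section 3 states the main theorem. Section 4 gives a converse and the monotonicity of the allocable sets for upper semicontinuous gains. The proofs are collected in the Appendix.

## 2. The Waiting List

Let $1,\dots,n$ be the health states of living patients, let $T$ be the largest waiting time, and put $E=\{1,\dots,n\}\times[0,T]$. Without transplantation, health evolves as a Markov process with rate matrix $Q_s=\{q_{ij}(s)\}$, whose entries are integrable on $[0,T]$. Death is omitted from the states, so the off-diagonal entries are nonnegative and the row sums are nonpositive. The transition matrix $P(s,t)$ is continuous and nonnegative, with $P_{ii}(s,t)\ge\exp\int_s^t q_{ii}$.

The expected life gain from a transplant at $x=(i,s)$ is $\mu(x)=\mu_i(s)$, a bounded Borel function, written $\tilde\mu$ in ZLR. Let $e_i$ be the $i$th unit row vector and $\mathbf 1$ the column vector of ones.

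A *cohort* is a probability row vector $p$ entering at a waiting time $r$. The waiting list itself has $r=0$. For $x=(i,s)$, *cohort $x$* has $p=e_i$ and $r=s$.

A *rate* $\Psi$ for a cohort is a finite nonnegative measure on $E$ carried by the times $[r,T]$. It is also viewed as a row vector of measures $\Psi_i$. Its *occupancy* is the right-continuous solution of
$$d\pi_t=\pi_{t-}Q_t\,dt-d\Psi_t,\qquad \pi_{r-}=p, \tag{1}$$
that is,
$$\pi_t=pP(r,t)-\int_{[r,t]}d\Psi_u\,P(u,t),\qquad r\le t\le T. \tag{2}$$
We set $\pi_t=0$ for $t<r$, keeping $\pi_{r-}$ as notation for $p$. The rate is *feasible* if $\pi\ge0$. For example, the unit mass $\delta_x$, which transplants everyone immediately, is feasible for cohort $x$.

Formula (2) is affine in $\Psi$. Hence, if $\Phi$ is a rate for cohort $x$ with occupancy $\pi^x$, then
$$\text{adding }\delta_x-\Phi\text{ to a rate subtracts }\pi^x\text{ from its occupancy.} \tag{3}$$

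**Lemma 2.1.**

1. *The feasible rates of a cohort have total mass at most one and form a weakly compact set.*
2. *A feasible rate satisfies $d\Psi_i(s)=\{\pi_{s-}Q_s\}_i\,ds$ on the set $Z_i=\{s\ge r:\pi_i(s-)=0\}$.*

The first two constraints in Proposition 3.2 of ZLR amount to $\Psi\ge0$ and $\pi\ge0$. The third follows from part 2 of the lemma. The feasible set is thus the same as theirs.

*Remark.* Integrability is the sufficient condition suggested in ZLR. One may instead take rates that are integrable on each $[0,t]$ with $t<T$ and that make death certain, so that $P(s,t)\to0$ as $t\uparrow T$. All results then hold with $[0,T)$ in place of $[0,T]$. The only addition to the proofs is tightness: a feasible rate has mass at most $pP(r,t)\mathbf 1$ after time $t$.

## 3. Optimizing the Expected Life Gain

Results in this section are stated for $r=0$. They apply to any cohort after a shift of the origin.

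### 3.1. Formulation of the Optimization Problem

Fix $c\ge0$. The problem is to maximize $\int(\mu-c)\,d\Psi$ over feasible rates. To resolve ties, define the *score*
$$S(\Psi)=\Big(\int(\mu-c)\,d\Psi,\ \ -\Psi(E),\ \ -\int t\,d\Psi\Big),$$
where $t$ is the time coordinate. Order scores lexicographically, writing $\succ$ for the strict order. A feasible rate of greatest score is called *optimal*.

If the objective has a unique maximizer, as the wording of ZLR presumes, that maximizer is optimal. If $\mu$ is upper semicontinuous, an optimal rate exists: by Lemma 2.1, the three entries can be maximized in turn over nonempty compact sets.

ZLR define the future gain and the future probability of transplantation by
$$
\begin{aligned}
\eta(s+)&=\int_{(s,T]}\prod_{(s,t)}(I+dQ)(I-d\Lambda)\,d\Lambda_t\,\mu_t,\\
\gamma(s+)&=\int_{(s,T]}\prod_{(s,t)}(I+dQ)(I-d\Lambda)\,d\Lambda_t\,\mathbf 1.
\end{aligned}\tag{4}
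$$
Here $\prod$ is the product integral, $dQ=Q_t\,dt$, and $\Lambda$ is the diagonal hazard of transplantation under $\Psi$. They take $d\Lambda_i=d\Psi_i/\pi_i(t-)$ outside $Z_i$. On $Z_i$ they give $\Lambda_i$ an atom equal to the fraction of the inflow that is transplanted. This can put a unit atom at every point of an interval, so (4) needs interpretation.

Row $i$ of the matrix measure in (4) is meant to describe the later transplants of a patient who is waiting at $(i,s)$. We need only two properties of these rows, both of which ZLR use in their proof.

**Definition 3.1.** A *continuation* of a feasible rate $\Psi$ is a family $\{\Phi^x:x\in E\}$, Borel in $x$, such that $\Phi^x$ is feasible for cohort $x$ and
$$\Psi|_{(s,T]}=\sum_{i=1}^n\pi_i(s)\,\Phi^{(i,s)}\qquad\text{for every }s. \tag{5}$$

Write $\pi^x$ for the occupancy of $\Phi^x$. By (2), identity (5) gives
$$\pi_t=\sum_{i=1}^n\pi_i(s)\,\pi^{(i,s)}_t,\qquad t\ge s. \tag{6}$$

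The next result shows that (4), taken as an improper product integral, always has these properties.

**Proposition 3.2.** *Let $\Psi$ be feasible. For $\varepsilon>0$ put $\pi^\varepsilon_t=\pi_t+\varepsilon\mathbf 1^{\top}P(0,t)$ and $d\Lambda^\varepsilon_i=d\Psi_i/\pi^\varepsilon_i(t-)$. For $x=(i,s)$ define*
$$d\Phi^{x,\varepsilon}_t=e_i\prod_{(s,t)}(I+dQ)(I-d\Lambda^\varepsilon)\,d\Lambda^\varepsilon_t,\qquad s<t\le T.$$
*As $\varepsilon\downarrow0$, these rates converge weakly to a continuation of $\Psi$. If $d\Psi_i=\pi_i(t-)\,d\Lambda_i$ for finite measures $\Lambda_i$ vanishing on $Z_i$, the limits are the rows of the matrix measure in (4).*

### 3.2. The Optimal Allocation Rate

For a rate $\Phi$ that is feasible for cohort $x$, let
$$\varphi(x,\Phi)=\frac{\mu(x)-\int\mu\,d\Phi}{1-\Phi(E)},$$
where $a/0$ means $+\infty$ if $a\ge0$ and $-\infty$ if $a<0$. Given a continuation and $x=(i,s)$, put
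$$\eta_i(s+)=\int\mu\,d\Phi^x,\qquad \gamma_i(s+)=\Phi^x(E),\qquad \varphi_i(s)=\varphi(x,\Phi^x)=\frac{\mu_i(s)-\eta_i(s+)}{1-\gamma_i(s+)}.$$

**Theorem 3.3** (Theorem 3.3 of ZLR). *Let $Q$ be integrable and $\mu$ bounded and Borel. Let $\Psi^c$ be an optimal rate with occupancy $\pi$, and compute $\varphi^c$ from any continuation of $\Psi^c$. Then $\pi$ vanishes on $\{\varphi^c>c\}$, and $\Psi^c$ is carried by this set. Consequently*
$$\Psi^c_i(\{s\})=I(\varphi^c_i(s)>c)\,\pi_i(s-)\qquad\text{if }\pi_i(s-)>0, \tag{7}$$
*and, as measures on $\{s:\pi_i(s-)=0\}$,*
$$d\Psi^c_i(s)=I(\varphi^c_i(s)>c)\sum_j\pi_j(s-)q_{ji}(s)\,ds. \tag{8}$$
*These two formulas account for all the mass of $\Psi^c$.*

*For an arbitrary maximizer of the objective, with no rule for ties, the occupancy vanishes where $\mu-\eta>c(1-\gamma)$, and the rate has no mass where $\mu-\eta<c(1-\gamma)$.*

*Remark.* The existence assumption and the conventions cannot be dropped.

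- If $n=1$, $Q=0$, $c=0$ and $\mu(s)=sI(s<T/2)$, there is no maximizer.
- If $\mu\equiv c$, every feasible rate is a maximizer. One that transplants half of each state on arrival violates (7).
- Take $n=2$, $p=(1,0)$, $q_{12}=1$, a unit death rate in state 2, and no other transitions. Let $\mu_1=0$, $\mu_2=2$ and $c=1$. The unique maximizer transplants every patient on entry to state 2. Then $\eta_2(s+)=2$ and $\gamma_2(s+)=1$ for $s<T$, so (8) holds only if $0/0$ counts as exceeding $c$.

The theorem has a direct interpretation. Transplanting a waiting patient now gains $\mu-\eta$ and uses $1-\gamma$ additional organs. Returning a transplanted patient to the list reverses both amounts. At an optimum, neither exchange can be profitable at price $c$.

## 4. Allocation Strategy

For an arbitrary continuation, (7) and (8) are necessary but not sufficient. In the two-state example, change $\mu_2(s)$ to $1+e^{2s}$. Transplantation on entry to state 2 still satisfies both equations, with the continuation of Proposition 3.2. Yet a patient entering state 2 at $s<T$ yields $e^{T+s}>e^{2s}$ if kept until $T$.

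A converse is obtained by testing each pair against all possible futures. Define
$$\mathcal A_c=\{x\in E:\ \varphi(x,\Phi)>c\text{ for every }\Phi\text{ feasible for cohort }x\}.$$
This definition involves no recursion and does not depend on $p$. It is immediate that
$$\mathcal A_{c_1}\subseteq\mathcal A_{c_2}\qquad\text{whenever }c_1>c_2. \tag{9}$$
Say that a rate *follows* $\mathcal A_c$ if it is carried by $\mathcal A_c$ and its occupancy vanishes there.

**Theorem 4.1.** *Let $Q$ be integrable and $\mu$ bounded and upper semicontinuous. Then $\mathcal A_c$ is Borel, and the following hold.*

1. *Every cohort has exactly one feasible rate that follows $\mathcal A_c$, and this is its only optimal rate.*
2. *The optimal rates of the cohorts $x\in E$ form a continuation of $\Psi^c$. For this continuation, $\{\varphi^c>c\}=\mathcal A_c$.*

Thus $\mathcal A_c$ is the allocable set of ZLR when all patients are treated optimally in the future, and (9) is their monotonicity theorem (Theorem 4.3).

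## 5. Concluding Remarks

The exchanges work because returning a patient to the list, or removing one from it, changes the occupancy by that patient's own future occupancy. Atoms and diffuse parts of the rate are handled together, and $\mu$ is never differentiated. Semicontinuity serves only to ensure that optimal rates exist.

With several organ types, a maximizer uses at each pair only types that attain $\max_w(\mu^{(w)}-c^{(w)})$. Its total rate therefore maximizes the single-type objective with this gain and zero penalty, and the last assertion of Theorem 3.3 applies to it. How closely a real waiting list can approach the optimal rate is a separate question, which is not addressed here.

## Appendix: Proofs of the Technical Results

### Proof of Lemma 2.1

Summing the coordinates of (1) gives
$$\Psi(E)=1-\pi_T\mathbf 1+\int_r^T\pi_tQ_t\mathbf 1\,dt\le1.$$
Suppose that feasible rates converge weakly to $\Psi$. The right side of (2) then converges at $t=T$ and at every $t$ where $\Psi$ has no atom. By right continuity, $\Psi$ is feasible. The feasible set is therefore a closed set of subprobability measures on a compact space, and so is compact.

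Part 2 is a standard property of functions of bounded variation, and we include a proof. Put $f=\pi_i\ge0$. Its jumps are downward, so $f=0$ on $Z_i$. For $\varepsilon>0$, the product rule gives
$$\int_{[r,t]}\frac{\varepsilon^2\,df(s)}{(f(s-)+\varepsilon)(f(s)+\varepsilon)}=\frac{\varepsilon^2}{f(r-)+\varepsilon}-\frac{\varepsilon^2}{f(t)+\varepsilon}.$$
As $\varepsilon\downarrow0$, the right side tends to zero, and the integrand tends boundedly to the indicator of $Z_i$. Since $t$ is arbitrary, $df$ vanishes on $Z_i$. Now apply (1). ∎

### Proof of Proposition 3.2

We use three basic facts from Gill and Johansen (1990). Let $A$ and $B$ be matrices of finite signed measures, and let $M_A(s,t)=\prod_{(s,t]}(I+dA)$.

- $M_A$ is right-continuous in each argument. The unique bounded solution of $dm_t=m_{t-}\,dA_t$ on $(s,T]$ with given $m_s$ is $m_t=m_sM_A(s,t)$.
- $M_A\ge0$ if the off-diagonal entries of $A$ are nonnegative and its diagonal atoms are at least $-1$.
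- Duhamel's equation holds: $M_A(s,t)-M_B(s,t)=\int_{(s,t]}M_A(s,u-)\,d(A-B)_u\,M_B(u,t)$.

The entries of $\pi^\varepsilon$ are bounded away from zero, so $\Lambda^\varepsilon$ is finite. Its atoms are at most one, because $\Psi_i(\{t\})\le\pi_i(t-)$. Let $M^\varepsilon=M_A\ge0$ for $dA=dQ-d\Lambda^\varepsilon$. Since $dQ$ has no atoms, this is the product integral in the statement.

The first fact shows that $\Phi^{x,\varepsilon}$ has occupancy $m^\varepsilon_t=e_iM^\varepsilon(s,t)\ge0$, so it is feasible for cohort $x$. Also $d\pi^\varepsilon_t=\pi^\varepsilon_{t-}\,dA_t$, so $\pi^\varepsilon_t=\pi^\varepsilon_sM^\varepsilon(s,t)$. Substituting this in $d\Psi_t=\pi^\varepsilon_{t-}\,d\Lambda^\varepsilon_t$ gives
$$\Psi|_{(s,T]}=\sum_i\pi^\varepsilon_i(s)\,\Phi^{(i,s),\varepsilon}. \tag{10}$$

As $\varepsilon$ decreases, $\Lambda^\varepsilon$ increases, so $M^\varepsilon$ decreases by Duhamel's equation. The distribution functions
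$$\Phi^{x,\varepsilon}([s,t])=e_i+\int_s^t m^\varepsilon_uQ_u\,du-m^\varepsilon_t$$
therefore converge for every $t\in[s,T]$. Hence $\Phi^{x,\varepsilon}$ has a weak limit $\Phi^x$, which is feasible by Lemma 2.1. The limit is Borel in $x$, being a pointwise limit of Borel families, and (10) passes to (5).

Under the last hypothesis, $\Lambda^\varepsilon\to\Lambda$ in total variation. Duhamel's equation then gives uniform convergence of the product integrals, which identifies the limit. ∎

### Proof of Theorem 3.3

Write $\Psi=\Psi^c$, and let $\{\Phi^x\}$ be the given continuation.

*Step 1: the ratio compares scores.* Let $\Phi$ be feasible for cohort $x=(i,s)$, with $\eta=\int\mu\,d\Phi$ and $\gamma=\Phi(E)\le1$. Then
$$S(\Phi)-S(\delta_x)=\Big(c(1-\gamma)-(\mu(x)-\eta),\ \ 1-\gamma,\ \ s-\int t\,d\Phi\Big).$$
If $\gamma<1$, this vector is $\succ0$ exactly when its first entry is nonnegative. If $\gamma=1$, its third entry is nonpositive, so it is $\succ0$ exactly when $\eta>\mu(x)$. In both cases,
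$$S(\Phi)\succ S(\delta_x)\iff\varphi(x,\Phi)\le c. \tag{11}$$
The two scores are equal only if $\Phi$ has unit mass at time $s$. Feasibility then forces $\Phi=\delta_x$.

*Step 2: advancing transplants.* Suppose that $\pi_i(s)>0$, and let $x=(i,s)$. Put
$$\Psi'=\Psi+\pi_i(s)\,(\delta_x-\Phi^x).$$
This measure is nonnegative by (5). By (3), its occupancy is $\pi-\pi_i(s)\pi^x$, which is nonnegative by (6). So $\Psi'$ is feasible, and the optimality of $\Psi$ gives $S(\Phi^x)\succeq S(\delta_x)$.

Equality is impossible, because (5) shows that $\Phi^x$ has no mass at time $s$. By (11), $\varphi^c_i(s)\le c$. Thus $\pi$ vanishes on $\{\varphi^c>c\}$.

*Step 3: postponing transplants.* Let $B\subseteq E$ be Borel. Let $\{\Theta^x:x\in B\}$ be any Borel family such that $\Theta^x$ is feasible for cohort $x$ and $\varphi(x,\Theta^x)\le c$. Put
$$\Psi'=\Psi+\int_B(\Theta^x-\delta_x)\,\Psi(dx).$$
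This measure is nonnegative, since the part removed is $\Psi|_B$. By (3), its occupancy is $\pi$ plus an integral of nonnegative occupancies. So $\Psi'$ is feasible, and
$$S(\Psi')-S(\Psi)=\int_B\big[S(\Theta^x)-S(\delta_x)\big]\,\Psi(dx).$$
By (11), the integrand is $\succ0$ everywhere. If $\Psi(B)>0$, the integral is also $\succ0$, because the first coordinate of the integrand that is not almost everywhere zero is almost everywhere nonnegative. This would contradict optimality, so $\Psi(B)=0$.

Taking $B=\{\varphi^c\le c\}$ and $\Theta^x=\Phi^x$ shows that $\Psi$ is carried by $\{\varphi^c>c\}$.

*Step 4: the formulas.* By (1), $\Psi_i(\{s\})=\pi_i(s-)-\pi_i(s)$. This equals $\pi_i(s-)$ when $\varphi^c_i(s)>c$, by Step 2, and is zero otherwise, by Step 3. This proves (7).

Step 3 also gives $d\Psi_i=I(\varphi^c_i>c)\,d\Psi_i$, so (8) follows from part 2 of Lemma 2.1. Outside $Z_i$, the measure $\Psi_i$ is carried by the countable set $\{s:\pi_i(s)=0<\pi_i(s-)\}$, so (7) accounts for all of its mass there.

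For an arbitrary maximizer, make the same two exchanges and compare only the first entry of the score, taking $B=\{\mu-\eta<c(1-\gamma)\}$ in the second exchange. This gives the last assertion. ∎

### Proof of Theorem 4.1

*Optimal rates follow $\mathcal A_c$.* Their occupancies vanish on $\mathcal A_c$ by Theorem 3.3, since $\mathcal A_c\subseteq\{\varphi^c>c\}$ for any continuation.

Let $x=(i,s)\notin\mathcal A_c$, and let $\Theta$ be optimal for cohort $x$. By (11), some feasible rate has a greater score than $\delta_x$, so $\Theta\ne\delta_x$. The occupancy of $\Theta$ is therefore positive at $x$. By right continuity, it is positive on a set
$$B_x=\{i\}\times\big([s,s+h)\cap[0,T]\big),\qquad h>0.$$
By Step 2, a continuation $\{\Theta^y\}$ of $\Theta$ satisfies $\varphi(y,\Theta^y)\le c$ on $B_x$. Hence $B_x$ is disjoint from $\mathcal A_c$. By Step 3, no optimal rate of any cohort charges $B_x$.

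Any union of intervals $[s,s+h)$ is a union of countably many of them. Indeed, the union of their interiors has a countable subcover, and the left endpoints outside that union begin pairwise disjoint intervals. Thus $E\setminus\mathcal A_c$ is a countable union of sets $B_x$. It follows that $\mathcal A_c$ is Borel and carries every optimal rate.

*Only one rate follows $\mathcal A_c$.* Suppose that $\Psi$ and $\Psi'$ both do, for the same cohort, and put $f=\pi-\pi'$. Then $f$ vanishes on $\mathcal A_c$, so $f_i\,d(\Psi_i-\Psi_i')=0$. By (1),
$$d(f_i^2)=2f_i\,df_i-(\Delta f_i)^2\le2f_i\,\{f_tQ_t\}_i\,dt.$$
Since $f_{r-}=0$, this gives $|f_t|^2\le2\int_r^t\|Q_u\|\,|f_u|^2\,du$. Gronwall's inequality yields $f=0$, and hence $\Psi=\Psi'$. Optimal rates exist, so part 1 is proved.

*The optimal continuation.* Let $\Phi^y$ be the optimal rate of cohort $y$. Take any optimal rate and a pair $y$ at which its occupancy is positive. By (5) and (6), any continuation of that rate at $y$ follows $\mathcal A_c$, and so equals $\Phi^y$. This proves (5) for $\Psi^c$ and the family $\{\Phi^y\}$.

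It also shows that this family is Borel on each $B_x$. On $\mathcal A_c$ we have $\Phi^y=\delta_y$, so the family is Borel on $E$.

Finally, $\varphi(y,\Phi^y)>c$ on $\mathcal A_c$ by definition. Outside $\mathcal A_c$ we have $S(\Phi^y)\succ S(\delta_y)$, so $\varphi(y,\Phi^y)\le c$ by (11). ∎
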